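\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Approximating the diagonal of a Hessian: how many well-separated directions can replace the coordinate axes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diagonal of a Hessian in $\R^n$ can be approximated by sampling along the coordinate axes. The cost of avoiding these axes is established when the sample directions are well separated, meaning that their pairwise cosines are at most $\mu$ in absolute value. For $6/\sqrt n\le\mu\le1/4$ and $1\le m\le n$, the least number of directions that determine the diagonal while omitting $m$ axes is shown to be $\Theta(n+\sqrt m/\mu^2)$. The lower bound holds for every method that samples along these directions. It follows from an error bound: with $k$ directions and $\mu\le1/84$, on all but $\mathcal O(\mu^4k^2)$ diagonal entries, the second difference along the nearest direction is within a constant factor of the best worst-case error over Hessians of bounded Frobenius norm. For infinitely many $n$, an example shows that the centered simplex Hessian diagonal itself attains the optimal order $n^{3/2}$ when $m=n$ and $\mu=4/\sqrt n$.
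\end{abstract}

\noindent{\bf Keywords:} centered simplex Hessian diagonal; lonely matrix; coherence; lower bound; derivative-free optimization.

\section{Introduction}
Model-based methods in derivative-free optimization replace derivatives by estimates built from function values \cite{AH}. When a gradient is estimated from the points $x^0\pm s^1,\dots,x^0\pm s^k$, the same values and $f(x^0)$ also carry information on curvature. Coope and Tappenden \cite{CT} used them to estimate the diagonal of the Hessian. They studied four sets of directions, including two \emph{regular} sets in which all pairs of directions form the same angle.

In 2021, Jarry-Bolduc \cite{JB} extended this estimate to an arbitrary matrix $S$ of directions under the name \emph{centered simplex Hessian diagonal} (CSHD). He proved that it is second-order accurate if $S$ has full row rank and is \emph{lonely}, that is, if each column lies on a coordinate axis. His examples show the regular sets failing, and he recommends lonely matrices. Later work gives error bounds for full Hessians \cite{HJP} and for the curvature of quadratic models along sample directions \cite{CHR}. These are sufficient conditions for accuracy. They leave open whether a better formula, or a few more directions, would make well-separated sets as good as the axes.

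Some separation is needed for the axes to be special. Any three pairwise nonparallel directions in $\R^2$ determine the whole Hessian. Placing three directions at $60^\circ$ in each of $n/2$ coordinate planes therefore determines the diagonal with $3n/2$ directions, none of which needs to lie on an axis. In this paper, separation is measured by the \emph{coherence}, the largest absolute cosine between two directions.

The main result is that, at coherence at most $\mu\in[6/\sqrt n,1/4]$, determining the diagonal while omitting $m\ge1$ axes takes
\begin{equation}\label{eq:law}
\Theta\left(n+\frac{\sqrt m}{\mu^2}\right)
\end{equation}
directions, with absolute constants. Hence $\mathcal O(n)$ directions can avoid every axis exactly when $\mu$ is at least of order $n^{-1/4}$. At coherence of order $n^{-1/2}$, the recommendation of \cite{JB} is essentially forced. In that case a set of $\mathcal O(n)$ directions that determines the diagonal must contain all but $\mathcal O(1)$ of the axes, and avoiding all of them takes order $n^{3/2}$ directions. We are not aware of an earlier bound of this kind.

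The proofs draw on several known ideas. The rank of a matrix close to the identity is estimated through its Frobenius norm, as in \cite{Welch,Alon09}. The outer products of the directions are studied through their Gram matrix, as in \cite{LS,CPT}. These tools would give the lower bound directly if the directions were also nearly orthogonal to the omitted axes. The main difficulty is that a direction may be arbitrarily close to an axis without lying on it. The examples are built from Gold's sequences \cite{Gold} and from spheres over finite fields \cite{IR}.

Section \ref{sec:prel} fixes the notation and defines the minimal error of a sample set. Section \ref{sec:lower} proves the lower bound and applies it to regular sets. Section \ref{sec:ex} gives two families of examples, the first of which completes the proof of \eqref{eq:law}. Section \ref{sec:conc} discusses the limits of these results.

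\section{Preliminaries}\label{sec:prel}
The coordinate vectors of $\R^n$ are $e^1,\dots,e^n$. The norm $\|\cdot\|$ is the Euclidean norm or the induced operator norm. Symmetric matrices carry the inner product $\langle A,B\rangle=\operatorname{trace}(AB)$. The Frobenius norm of a matrix, or of a linear map between Euclidean spaces, is $\|\cdot\|_F$.

Throughout, $S=[s^1\ \cdots\ s^k]\in\R^{n\times k}$ has nonzero columns and radius $\Delta_S=\max_i\|s^i\|$. We write
\[
u^i=s^i/\|s^i\|,\qquad P_i=u^i(u^i)^\top,\qquad \LL=\operatorname{span}\{P_1,\dots,P_k\},
\]
and $\Pi$ denotes the orthogonal projection onto $\LL$. The \emph{coherence} of $S$ is $\max_{i\ne j}|(u^i)^\top u^j|$.

\begin{df}[CSHD \cite{JB}]
Let $W=S\odot S$ be the entrywise square of $S$. Let $\varepsilon_f(x^0;S)\in\R^k$ have entries $f(x^0+s^i)+f(x^0-s^i)-2f(x^0)$. The CSHD of $f$ at $x^0$ over $S$ is $(W^\top)^\dagger\varepsilon_f(x^0;S)$, where $\dagger$ denotes the Moore--Penrose pseudoinverse.
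\end{df}

Suppose that $f$ is $\mathcal C^4$ near the closed ball $B(x^0;\Delta_S)$, and let $L$ be a Lipschitz constant of $\nabla^3f$ on this ball. By Taylor's Theorem,
\begin{equation}\label{eq:taylor}
\left|[\varepsilon_f(x^0;S)]_i-(s^i)^\top\nabla^2f(x^0)s^i\right|\le\frac{L}{12}\|s^i\|^4.
\end{equation}

\begin{df}[Minimal error]
For $c\in\{1,\dots,n\}$, the \emph{minimal error} $E_c$ and the angle $\theta_c\in[0,\pi/2]$ are defined by
\[
E_c=\left\|e^c(e^c)^\top-\Pi\left(e^c(e^c)^\top\right)\right\|_F,\qquad \cos\theta_c=\max_i|u^i_c|.
\]
The matrix $S$ \emph{determines the diagonal} if $E_c=0$ for all $c$. It \emph{omits the axis} $c$ if $\theta_c>0$, that is, if no column is a multiple of $e^c$.
\end{df}

The following standard duality argument justifies these names.

\begin{lem}\label{lem:minimax}
Fix $S$, $x^0$ and $c$.
\begin{enumerate}
\item[(i)] Consider any estimate of $[\nabla^2f(x^0)]_{cc}$ that depends only on the values of $f$ on the lines $x^0+\R s^i$. There is a quadratic $f$ with $\|\nabla^2f\|_F\le1$ on which its error is at least $E_c$.
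\item[(ii)] There is a vector $y\in\R^k$ such that, for every $f$ that is $\mathcal C^4$ near $x^0$, as $h\to0$,
\[
\left|h^{-2}y^\top\varepsilon_f(x^0;hS)-[\nabla^2f(x^0)]_{cc}\right|\le E_c\|\nabla^2f(x^0)\|_F+\mathcal O(h^2).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $A=e^c(e^c)^\top$. For (i), we may assume that $E_c>0$. The matrix $H=(A-\Pi A)/E_c$ is orthogonal to $\LL$ and satisfies $\|H\|_F=1$ and $H_{cc}=E_c$. Both functions $\pm\frac12(x-x^0)^\top H(x-x^0)$ vanish on all the lines, so they receive the same estimate. For (ii), choose $y$ with $\sum_iy_is^i(s^i)^\top=\Pi A$ and apply \eqref{eq:taylor}.
\end{proof}

Thus $S$ determines the diagonal if and only if some method sampling along its columns converges to the diagonal for every smooth $f$. In that case $k\ge\dim\LL\ge n$.

The simplest estimate of entry $c$ is the normalized second difference along a column $s^j$ nearest to the axis $c$. As the radius tends to zero, its worst-case error over $\|\nabla^2f(x^0)\|_F\le1$ is $\|e^c(e^c)^\top-P_j\|_F=\sqrt2\sin\theta_c$. In particular,
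\begin{equation}\label{eq:nearest}
E_c\le\sqrt2\sin\theta_c.
\end{equation}

Last, we recall the Frobenius norm estimate behind \cite{Welch,Alon09}.

\begin{lem}\label{lem:frame}
Let $v_1,\dots,v_k$ be unit vectors in a Euclidean space with $|\langle v_i,v_j\rangle|\le\delta$ for $i\ne j$. Let $F$ be the map $x\mapsto\sum_i\langle v_i,x\rangle v_i$, and let $Q$ be the orthogonal projection onto the span of the $v_i$. Then $\|F-Q\|_F\le k\delta$.
\end{lem}
\begin{proof}
The map $F$ and the Gram matrix $G$ of the $v_i$ have the same nonzero eigenvalues, with multiplicities, and $Q$ projects onto the range of $F$. Hence $\|F-Q\|_F\le\|G-\Id_k\|_F\le k\delta$.
\end{proof}

\section{The minimal error and its lower bound}\label{sec:lower}
We now show that \eqref{eq:nearest} can be reversed on average, up to a constant, unless $k$ is large. Nothing is assumed about the lengths of the columns or their position relative to the axes.

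\begin{thm}[Lower bound for the minimal error]\label{thm:lower}
Let $S\in\R^{n\times k}$ have coherence at most $\mu$. Let $C$ be a set of $m\ge1$ axes omitted by $S$. Then
\begin{equation}\label{eq:main}
\frac1m\sum_{c\in C}\frac{E_c}{\sin\theta_c}\ \ge\ \frac13-7\mu-\frac{10\mu^2k}{\sqrt m}.
\end{equation}
\end{thm}
\begin{proof}
We may assume that $\mu\le1/21$, since otherwise the right-hand side is negative. Define $\Phi(X)=\sum_i\langle P_i,X\rangle P_i$. Since $\langle P_i,P_j\rangle=((u^i)^\top u^j)^2$, Lemma \ref{lem:frame} gives
\begin{equation}\label{eq:phi}
\|\Phi-\Pi\|_F\le k\mu^2.
\end{equation}
The plan is to test $e^c(e^c)^\top$ against a matrix supported on row and column $c$, and then to replace $\Pi$ by $\Phi$.

\medskip\noindent\emph{Step 1: the test matrix.}
Fix $c\in C$, and write $e=e^c$, $\alpha=\cos\theta_c$ and $\beta=\sin\theta_c>0$. Choose an index $j$ and a sign so that $u=\pm u^j$ satisfies $e^\top u=\alpha$. The vector $z=(e-\alpha u)/\beta$ has unit length, is orthogonal to $u$, and satisfies $e^\top z=\beta$. Define
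\[
X_c=ez^\top+ze^\top,\qquad \Omega=ee^\top-\alpha^2P_j.
\]
Direct computation gives
\[
\|X_c\|_F^2=2+2\beta^2\le4,\qquad \|\Omega\|_F^2=1-\alpha^4\le2\beta^2,
\]
as well as $\langle P_j,X_c\rangle=0$ and $\langle\Omega,X_c\rangle=2\beta$. Since $P_j\in\LL$, we have $\|\Omega-\Pi\Omega\|_F=E_c$. Therefore
\begin{align}
2E_c\ge\langle\Omega-\Pi\Omega,X_c\rangle
&=2\beta-\langle\Omega,\Phi X_c\rangle+\langle\Omega,(\Phi-\Pi)X_c\rangle\nonumber\\
&\ge2\beta-\langle\Omega,\Phi X_c\rangle-\sqrt2\,\beta\,\|(\Phi-\Pi)X_c\|_F.\label{eq:test}
\end{align}
Put $a_i=e^\top u^i$, $\rho_i=u^\top u^i$ and $\zeta_i=z^\top u^i$, so that $a_i=\alpha\rho_i+\beta\zeta_i$. Then
\[
\langle\Omega,P_i\rangle=a_i^2-\alpha^2\rho_i^2=\beta\zeta_i(a_i+\alpha\rho_i),\qquad \langle P_i,X_c\rangle=2a_i\zeta_i.
\]
We have $\zeta_j=0$, and $|\rho_i|\le\mu$ for $i\ne j$. It follows that
\[
\langle\Omega,\Phi X_c\rangle\le2\beta B_c,\qquad\text{where}\quad B_c=\sum_{i\ne j}\zeta_i^2|a_i|(|a_i|+\mu).
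\]
Every term of \eqref{eq:test} now carries a factor $\beta$. This is what allows columns arbitrarily close to an axis. Dividing by $2\beta$, we obtain
\begin{equation}\label{eq:onec}
\frac{E_c}{\sin\theta_c}\ge1-B_c-\frac1{\sqrt2}\|(\Phi-\Pi)X_c\|_F.
\end{equation}

\medskip\noindent\emph{Step 2: a bound on $B_c$.}
Let $J=\{i\ne j:\zeta_i^2>4\mu\}$ and $\sigma=\sum_{i\in J}\zeta_i^2$. If $J$ is nonempty, then $\sigma$ is at most the largest eigenvalue of the Gram matrix of $(u^i)_{i\in J}$, because $z$ is a unit vector. By Gershgorin's Theorem,
\[
\sigma\le1+|J|\mu\le1+\sigma/4.
\]
Hence $\sigma\le4/3$.

For $i\ne j$, we have $|a_i|\le\alpha$ by the choice of $j$, and $|a_i|\le\mu+\beta$ because $a_i=\alpha\rho_i+\beta\zeta_i$. Since $\alpha^2+\beta^2=1$, this gives $|a_i|\le2^{-1/2}+\mu$. The terms of $B_c$ with $i\in J$ therefore sum to at most
\[
\frac43\left(\frac1{\sqrt2}+\mu\right)\left(\frac1{\sqrt2}+2\mu\right)=\frac23+2\sqrt2\,\mu+\frac83\mu^2\le\frac23+3\mu,
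\]
where we used $\mu\le1/21$. In the other terms, $\zeta_i^2\le4\mu$. Let $R_c=\sum_{i=1}^k(u^i_c)^2$. By the Cauchy--Schwarz inequality, $\sum_i|a_i|\le\sqrt{kR_c}$. We conclude that
\begin{equation}\label{eq:Bc}
B_c\le\frac23+3\mu+4\mu R_c+4\mu^2\sqrt{kR_c}.
\end{equation}

\medskip\noindent\emph{Step 3: summation over $C$.}
Apply Lemma \ref{lem:frame} to $u^1,\dots,u^k$. In its notation, $R_c=F_{cc}$ and $Q_{cc}\le1$. Hence
\[
\sum_{c\in C}R_c\le m+\sqrt m\,\|F-Q\|_F\le m+\mu k\sqrt m.
\]
Also $\sum_{c=1}^nR_c=k$, so $\sum_{c\in C}\sqrt{kR_c}\le k\sqrt m$. Summing \eqref{eq:Bc} yields
\begin{equation}\label{eq:sumB}
\sum_{c\in C}B_c\le m\left(\frac23+7\mu\right)+8\mu^2k\sqrt m.
\end{equation}

Write $z^c$ for the vector $z$ attached to $c$, and define $T\lambda=\sum_{c\in C}\lambda_cX_c$ for $\lambda\in\R^C$. Then $T\lambda=A+A^\top$ with $A=\sum_c\lambda_ce^c(z^c)^\top$. The terms of $A$ occupy different rows, so $\|A\|_F=\|\lambda\|$ and $\|T\|\le2$. By \eqref{eq:phi},
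\begin{equation}\label{eq:sumX}
\sum_{c\in C}\|(\Phi-\Pi)X_c\|_F\le\sqrt m\,\|(\Phi-\Pi)T\|_F\le2\mu^2k\sqrt m.
\end{equation}
Finally, sum \eqref{eq:onec} over $C$ and insert \eqref{eq:sumB} and \eqref{eq:sumX}. Since $8+\sqrt2\le10$, we obtain \eqref{eq:main}.
\end{proof}

The first corollary treats matrices that determine the diagonal. The second says that small well-separated sets cannot even do so approximately, except by staying close to the axes.

\begin{cor}\label{cor:size}
Let $S\in\R^{n\times k}$ have coherence at most $\mu>0$. If $S$ determines the diagonal and omits $m\ge1$ axes, then
\[
k\ge\frac{(1-21\mu)\sqrt m}{30\mu^2}.
\]
\end{cor}
\begin{proof}
The left-hand side of \eqref{eq:main} is zero.
\end{proof}

\begin{cor}\label{cor:robust}
Let $S\in\R^{n\times k}$ have coherence at most $\mu\le1/84$. For all but at most $6400\mu^4k^2$ indices $c$,
\[
\tfrac18\sin\theta_c\le E_c\le\sqrt2\sin\theta_c.
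\]
\end{cor}
\begin{proof}
The upper bound is \eqref{eq:nearest}. Suppose that the lower bound fails for exactly $m\ge1$ indices. These axes are omitted, so \eqref{eq:main} gives $\frac18>\frac14-10\mu^2k/\sqrt m$. Hence $\sqrt m<80\mu^2k$.
\end{proof}

The regular basis and the regular minimal positive basis of \cite{CT,JB} have at most $n+1$ columns, and all their pairwise cosines equal $-1/n$. The next corollary shows that in high dimension no rotation and no change of formula can repair them. The same holds for every nonorthogonal equiangular set with $o(n^{3/2})$ directions.

\begin{cor}[Regular sample sets]\label{cor:regular}
Let $n\ge2$ and $0<\mu<1$. Suppose that $|(u^i)^\top u^j|=\mu$ for all $i\ne j$. If $S$ determines the diagonal, then
\[
k\ge\frac1{30}\left(1-\frac{21}{\sqrt n}\right)n\sqrt{n-1}.
\]
\end{cor}
\begin{proof}
Since $\Id_n\in\LL$, we may write $\Id_n=\sum_it_iP_i$, and taking traces gives $\sum_it_i=n$. Taking the inner product with $P_j$ gives $(1-\mu^2)t_j=1-n\mu^2$. Some $t_j$ is positive, so $\mu<1/\sqrt n$. No two columns are orthogonal, so at least $n-1$ axes are omitted. If $\sqrt n>21$, the claim follows from Corollary \ref{cor:size}. Otherwise it is trivial.
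\end{proof}

\section{Examples that attain the bound}\label{sec:ex}
We begin with a family of nearly orthogonal vectors whose outer products satisfy many linear relations. The vectors and the bound on their inner products are due to Gold \cite{Gold}. What we need in addition is a count of the relations.

\begin{lem}\label{lem:gold}
Let $q=2^\nu$ with $\nu\ge3$ odd, and let $r$ be a power of two with $2\le r\le q$. There are $rq$ unit vectors $g\in\R^q$ with entries $\pm q^{-1/2}$ and coherence at most $\sqrt{2/q}$ such that the matrices $gg^\top$ span a space of dimension at most $rq-\binom r2$.
\end{lem}
\begin{proof}
For $t\in\F_q$, let $\chi(t)=(-1)^{\Tr t}$, where $\Tr$ is the trace to $\F_2$. Fix an additive subgroup $D\subseteq\F_q$ of order $r$, and define
\[
g^{a,b}=q^{-1/2}\left(\chi(at+bt^3)\right)_{t\in\F_q},\qquad (a,b)\in\F_q\times D.
\]
Since $\nu$ is odd, $\chi(1)=-1$ and cubing is a bijection of $\F_q$. For $b\ne0$, let $w_b$ be the unique solution of $bw^3=1$. The identity $\chi(t^2)=\chi(t)$ gives
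\begin{equation}\label{eq:gold}
\chi\left(bt^3+b(t+w)^3\right)=\chi(bw^3)\,\chi\left(t^2\,bw(1+bw^3)\right).
\end{equation}

The inner product of two vectors with different parameters equals $q^{-1}K$, where $K=\sum_t\chi(at+bt^3)$ for some $(a,b)\ne(0,0)$. If $b=0$, then $K=0$. Otherwise, expand $K^2$ as a sum over pairs $(t,t+w)$. By \eqref{eq:gold}, the sum over $t$ vanishes unless $w\in\{0,w_b\}$. Hence $K^2\le2q$, which is the coherence bound.

Now regard the $(t,t+w)$ entry of $q\,g^{a,b}(g^{a,b})^\top$ as a function of $(a,b)$. It is the character $\chi(aw)\psi(b)$ of the group $\F_q\times D$, where $\psi(b)=\chi(bt^3+b(t+w)^3)$. Since row rank equals column rank, the dimension of the span of the outer products is at most the number of characters that occur.

Fix a nonzero $b_0\in D$. If $w=w_{b_0}$, then \eqref{eq:gold} gives $\psi(b_0)=\chi(1)=-1$ for every $t$. So the $r/2$ characters $\psi$ of $D$ with $\psi(b_0)=1$ never occur together with $w_{b_0}$. The $r-1$ elements $w_{b_0}$ are distinct. Hence at least $(r-1)r/2$ of the $rq$ characters are missing.
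\end{proof}

Each relation will be used to remove one axis. Let $k^*(n,m,\mu)$ denote the least $k$ such that some $S\in\R^{n\times k}$ of coherence at most $\mu$ determines the diagonal and omits at least $m$ axes.

\begin{thm}[Minimal number of directions]\label{thm:law}
Let $6/\sqrt n\le\mu\le1/4$ and $1\le m\le n$. Then
\[
\max\left\{n,\ \frac{(1-21\mu)\sqrt m}{30\mu^2}\right\}\le k^*(n,m,\mu)\le n+10m+\frac{120\sqrt m}{\mu^2}.
\]
In particular, $k^*(n,m,\mu)=\Theta(n+\sqrt m/\mu^2)$ uniformly in this range.
\end{thm}
\begin{proof}
The lower bound follows from $k\ge n$ and Corollary \ref{cor:size}. It has the stated order: if $\mu\le1/42$, then $1-21\mu\ge1/2$, and otherwise $\sqrt m/\mu^2\le42^2n$. It remains to construct $S$.

\medskip\noindent\emph{Step 1: parameters.}
Let $q$ be the least odd power of two with $q\ge3/\mu^2$. Then $128\le q<12/\mu^2\le n/3$. We choose a power of two $r\le q$ and an integer $\ell$ such that
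\begin{equation}\label{eq:param}
\ell\binom r2\ge m,\qquad \ell q\le\frac n3,\qquad 2\ell rq\le9m+\frac{120\sqrt m}{\mu^2}.
\end{equation}
If $m\le\binom q2$, take $\ell=1$ and the least power of two $r$ with $\binom r2\ge m$. Then $(r/2)(r/2-1)<2m$, so $r<2+2\sqrt{2m}\le5\sqrt m$, and \eqref{eq:param} holds. If $m>\binom q2$, take $r=q$ and $\ell=\lceil m/\binom q2\rceil\le4m/(q(q-1))$. Then $\ell q\le4n/127$ and $2\ell q^2\le8mq/(q-1)\le9m$, so \eqref{eq:param} holds again.

\medskip\noindent\emph{Step 2: the columns.}
Among the vectors of Lemma \ref{lem:gold}, choose a subset whose outer products form a basis of the span of all the outer products. Call these vectors \emph{basic} and the others \emph{spare}. There are at least $\binom r2$ spare vectors.

Split the $n$ coordinates into two halves of size at least $\lfloor n/2\rfloor$. In each half, choose $\ell$ disjoint blocks of $q$ coordinates, and place a copy of the family in each block. By \eqref{eq:param}, this is possible and each half supports at least $m$ spare vectors. Fix a set $C$ of $m$ indices. To each $c\in C$, assign its own spare vector $v^c$, supported in the half that does not contain $c$. The columns of $S$ are
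\begin{itemize}
\item the basic vectors of all $2\ell$ blocks,
\item the two vectors $(v^c\pm e^c)/\sqrt2$ for each $c\in C$,
\item the vector $e^c$ for each $c\notin C$.
\end{itemize}
All columns have unit length, and no axis in $C$ contains a column. By \eqref{eq:param},
\[
k\le2\ell rq+n+m\le n+10m+120\sqrt m/\mu^2.
\]

\medskip\noindent\emph{Step 3: verification.}
For $c\in C$, the outer products of the two columns attached to $c$ add up to $v^c(v^c)^\top+e^c(e^c)^\top$. The matrix $v^c(v^c)^\top$ is a combination of outer products of basic vectors. Hence $E_c=0$. For $c\notin C$, this is immediate. So $S$ determines the diagonal.

The two columns attached to the same $c$ are orthogonal. Any other two columns are built from different block vectors and different coordinate vectors. In absolute value, the inner product of two different block vectors is at most $\sqrt{2/q}$, and that of a block vector with a coordinate vector is at most $1/\sqrt q$. Expanding the inner products of the three types of columns shows that the coherence is at most $(1+2^{-1/2})/\sqrt q<\sqrt{3/q}\le\mu$.
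\end{proof}

These matrices are meant to be used with the formula of Lemma \ref{lem:minimax}(ii). The next example shows that the CSHD itself can attain the optimal order, and with no zero entry in $S$.

Let $p\equiv3\pmod4$ be prime, and let $\Lambda=\{\lambda\in\F_p^3:\lambda^\top\lambda=1\}$. We use two classical facts, which follow from the evaluation of Gauss and Sali\'e sums (see \cite[Chapter 6]{LN} and \cite{IR}):
\begin{equation}\label{eq:sphere}
|\Lambda|=p^2-p,\qquad |\widehat\Lambda(\omega)|\le2p\quad\text{for all }\omega\in\F_p^3\setminus\{0\},
\end{equation}
where $\widehat\Lambda(\omega)=\sum_{\lambda\in\Lambda}\cos(2\pi\lambda^\top\omega/p)$. The use of a set that has small character sums and no short additive relations is in the spirit of Alon's triangle-free graphs \cite{Alon94}. The orthogonality condition that removes the bias is familiar from regression design \cite{BD}.

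\begin{thm}[An example for the CSHD]\label{thm:sphere}
Let $p\ge11$ be a prime with $p\equiv3\pmod4$, and let $n=p(p-1)/2$. There is a matrix $S\in\R^{n\times k}$ with no zero entry, with coherence at most $4/\sqrt n$ and with $k=(p^3+1)/2\le2n^{3/2}$, that has the following property. For $h>0$, let $f$ be $\mathcal C^4$ near $B(x^0;\Delta_{hS})$, and let $L$ be a Lipschitz constant of $\nabla^3f$ on this ball. Then the CSHD $d$ of $f$ at $x^0$ over $hS$ satisfies
\[
\left\|d-\diag[\nabla^2f(x^0)]\right\|\le\left\|(\widetilde W^\top)^\dagger\right\|\frac{\sqrt k}{12}L\,\Delta_{hS}^2,\qquad\text{where }\widetilde W=(S\odot S)/\Delta_S^2.
\]
\end{thm}
\begin{proof}
We first show that $\Lambda$ contains no three points $\lambda-v,\lambda,\lambda+v$ with $v\ne0$. Such points would give $\lambda^\top v=v^\top v=0$. The vectors $\lambda$ and $v$ would be independent, so the vectors orthogonal to both would form a line, which contains $v$. Hence the cross product satisfies $\lambda\times v=\kappa v$ for some $\kappa\in\F_p$. But $\lambda\times(\lambda\times v)=-v$, so $\kappa^2=-1$. This is impossible for $p\equiv3\pmod4$.

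Index the rows of $S$ by one element $\lambda$ from each pair $\pm\lambda$ in $\Lambda$. Index the columns by one element $\omega$ from each set $\{\omega,-\omega\}$ in $\F_p^3$. Define
\[
S_{\lambda\omega}=\cos(2\pi\lambda^\top\omega/p)\quad(\omega\ne0),\qquad S_{\lambda0}=2^{-1/4}.
\]
This matrix has the stated size, and no entry vanishes because $p$ is odd.

Rescaling the column $\omega=0$ to have entries $1$ does not change the coherence. After this rescaling, the inner product of the columns $\omega$ and $\omega'$ is
\[
\tfrac14\left(\widehat\Lambda(\omega+\omega')+\widehat\Lambda(\omega-\omega')\right).
\]
By \eqref{eq:sphere}, this is at most $p$ in absolute value for distinct columns, and at least $p(p-3)/4$ when $\omega=\omega'$. So the coherence is at most $4/(p-3)$, which is at most $4/\sqrt n$ for $p\ge11$.

Let $a,b,c$ be row indices. The factor $2^{-1/4}$ makes the following sum equal to half of a sum over all of $\F_p^3$. Orthogonality of characters then gives
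\[
\sum_\omega S_{a\omega}^2S_{b\omega}S_{c\omega}=\frac{p^3}{32}N(a,b,c),
\]
where $N(a,b,c)$ is the number of choices of signs with $\pm a\pm a\pm b\pm c=0$. If $b\ne c$, then $\pm b\pm c\ne0$, and $\pm b\pm c=\pm2a$ is excluded by the first paragraph. So $N(a,b,c)=0$. Moreover, $N(a,b,b)=4$ for $a\ne b$, and $N(a,a,a)=6$. It follows that
\[
WW^\top=\frac{p^3}{16}\left(\Id_n+2\cdot\mathbf 1\mathbf 1^\top\right)
\]
is invertible, so $(W^\top)^\dagger=(WW^\top)^{-1}W$. It also follows that, for every symmetric matrix $H$,
\[
W\left((s^i)^\top Hs^i\right)_{i=1}^k=WW^\top\diag[H].
\]
Thus $(W^\top)^\dagger$ maps the vector $((s^i)^\top Hs^i)_i$ to $\diag[H]$. The same is true with $hS$ in place of $S$. The error of the CSHD therefore comes only from the remainders in \eqref{eq:taylor}, which form a vector of norm at most $\sqrt k\,L\Delta_{hS}^4/12$. The pseudoinverse applied to this vector is $\Delta_{hS}^{-2}(\widetilde W^\top)^\dagger$, and the bound follows.
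\end{proof}

This error bound has the same form as the one proved in \cite{JB} for lonely matrices, although every axis is omitted. By Corollary \ref{cor:size}, any matrix of coherence at most $4/\sqrt n$ that omits every axis and determines the diagonal has at least $(1-84/\sqrt n)\,n^{3/2}/480$ columns. So the size of this example is optimal up to a constant factor.

\section{Conclusion}\label{sec:conc}
For $6/\sqrt n\le\mu\le1/4$, omitting $m$ coordinate axes from a sample set of coherence at most $\mu$ requires $\Theta(n+\sqrt m/\mu^2)$ directions if the diagonal is still to be determined. When $\mu$ is small and $k$ is much less than $\sqrt n/\mu^2$, Corollary \ref{cor:robust} shows that the minimal error in almost every diagonal entry is proportional to the angle between its axis and the nearest direction. In this regime, the advice of \cite{JB} to sample along the axes applies to every method, and not only to the CSHD.

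Two limits should be noted. First, the constants have not been optimized, and Theorem \ref{thm:lower} is informative only when $\mu<1/21$. Second, the lower bound covers the CSHD for all parameters, but the CSHD is shown to attain it only for $m=n$, $\mu=4/\sqrt n$ and the dimensions of Theorem \ref{thm:sphere}. It remains open whether the CSHD can avoid every axis with $\mathcal O(n)$ directions at coherence of order $n^{-1/4}$, as the formula of Lemma \ref{lem:minimax}(ii) does.

\end{document}
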